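# A Short Proof of the Consistency of Gradient Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gradient weighting rescales each coordinate of a regression problem by an estimate of the $L_1$ norm of the corresponding partial derivative. The main theorem of Kpotufe, Boularias, Schultz and Kim (2016) is a finite-sample bound on the error of this estimate. We give a short proof from two exponential-moment computations and Hoeffding's inequality. It needs no Vapnik–Chervonenkis (VC) theory, covering argument or bounded-differences inequality, and it saves a logarithm in the noise term. The theorem as printed needs two corrections to that term and a mild condition on the kernel, as we show by example. We prove the corrected theorem in a stronger form.

**Keywords:** Nonparametric regression, feature weighting, derivative estimation, concentration.

## 1. Introduction

A regression function $f$ on $\mathbb R^d$ is usually more sensitive to some inputs than to others. One measure of its sensitivity to input $i$ is $\|f_i'\|_{1,\mu}=\mathbb E_{X\sim\mu}|f_i'(X)|$. Kpotufe, Boularias, Schultz and Kim (2016), henceforth KBSK, estimate this norm by averaging finite differences of a kernel regressor over the sample. Their main result, Theorem 11, bounds the error with high probability.

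The obstacle is dependence. The same data determine the regressor, the points where it is evaluated, and which evaluations are kept. KBSK handle this through bounds that are uniform over all Euclidean balls.

### 1.1 Averaging in place of uniform bounds

Uniformity is unnecessary, for two reasons. First, each ball inspected by the estimator is determined by a single sample point, and given that point the number of other points in the ball is binomial. Second, the noise enters only through an *average* over evaluation points. By convexity, the exponential moment of an average is at most the average of the exponential moments, whatever the dependence between the terms. So it suffices to study the noise at one point.

Read literally, Theorem 11 of KBSK is false, and we make three corrections.

1. Its noise term is divided by a factor $\log^2(n/\delta)$ that is absent from the lemma it is derived from. In general this division must be removed.
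2. The same term is not homogeneous in the unit of $Y$, so the noise parameters must be normalized.
3. The kernel must not drop abruptly to zero at $1/2$.

None of these can simply be omitted (Section 4.1). Theorem 1 below implies the corrected statement, with the same estimator, noise model and confidence level. It also gives the printed noise term in a range that includes Laplace noise.

### 1.2 Related Work

The estimator and its analysis first appeared in Kpotufe and Boularias (2012). The proof in KBSK passes through six lemmas and uses relative VC bounds, Sauer's lemma and McDiarmid's inequality. Trivedi et al. (2014) extend the estimator to the gradient outer product. Trivedi and Wang (2020) treat the Jacobian outer product, using the same three tools together with a covering argument. Bettinger et al. (2025) give general VC-based bounds for local averages under sub-Gaussian noise.

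Our ingredients are classical. The convexity argument for dependent averages is due to Hoeffding (1963, Section 5); see also Janson (2004). The moment computations are those behind the Chernoff and Bernstein inequalities, and conditioning on the center of a ball is routine in nearest-neighbor analysis. The two calculus estimates that open Section 3.3 are those of KBSK (Lemmas 14 and 15), and we reprove them. The contribution here is to show that these ingredients suffice, including at evaluation points outside the support.

### 1.3 Paper Outline

Section 2 defines the estimator. Section 3 states the theorem and contains its entire proof. Section 4 compares it with the printed statement. The appendix verifies the counterexamples and plays no role in the proof.

## 2. Estimating the Gradient Norms

Let $(X_j,Y_j)_{j=1}^n$ be i.i.d. in $\mathbb R^d\times\mathbb R$. The inputs have law $\mu$ with support $\mathcal X$. Write $\mu_n$ for their empirical measure and $\mathbb E_n$ for the empirical mean. Balls are closed and Euclidean. Fix $0<\delta<1$ and put
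$$L\triangleq\ln(n/\delta),\qquad \ell\triangleq\ln(2d/\delta),\qquad \alpha_n\triangleq\frac{2d\ln 2n+\ln(4/\delta)}{n}.$$
As in KBSK, we take a step $t>0$ and a bandwidth $h$ with $nh^d\ge L^2$.

The kernel $K:[0,\infty)\to[0,1]$ vanishes on $(1,\infty)$ and satisfies
$$K\ge\kappa\ \text{ on }[0,\tfrac12+\gamma],\qquad\text{for some }\kappa>0\text{ and }0<\gamma\le\tfrac12. \tag{1}$$
KBSK ask that $K$ be positive on $[0,1/2]$, and their proof uses upper and lower bounds on it. Positivity implies (1) whenever $K$ is continuous at each point of $[0,1/2]$. This covers the box kernel $\mathbf 1_{[0,1]}$ and the triangular, Epanechnikov and truncated Gaussian kernels. Rescaling a bounded kernel so that $K\le1$ does not change the regressor
$$f_{n,h}(y)\triangleq\sum_j w_j(y)Y_j,\qquad w_j(y)\triangleq\frac{K(\|y-X_j\|/h)}{\sum_kK(\|y-X_k\|/h)}.$$

Call the $2dn$ points $X_k\pm te_i$ *queries*. A query $y$ is *accepted* if $\mu_n(B(y,h/2))\ge\alpha_n$. Let $A_{n,i}(X_k)$ be the event that both $X_k+te_i$ and $X_k-te_i$ are accepted. The estimator is
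$$\nabla_{n,i}\triangleq\mathbb E_n\left[\frac{|f_{n,h}(X+te_i)-f_{n,h}(X-te_i)|}{2t}\,\mathbf 1\{A_{n,i}(X)\}\right].$$
It uses $f_{n,h}$ only at accepted queries, where the weights are well defined.

## 3. Consistency of the Estimator

### 3.1 Theoretical setup

All assumptions in this subsection are among those of KBSK.

#### 3.1.1 Marginal

There is a constant $C_\mu>0$ such that $\mu(B(x,r))\ge C_\mu r^d$ for $x\in\mathcal X$ and $0<r\le h/2$.

#### 3.1.2 Regression function and noise

We have $Y=f(X)+\eta$. Given $X=x$, the noise $\eta$ has mean zero and variance at most $\sigma_Y^2$. Let $C_Y(u)$ be the least $c\ge0$ such that $\mathbb P(|\eta|>c\mid X=x)\le u$ for every $x\in\mathcal X$.

The function $f$ is continuously differentiable on $\mathcal X+B(0,\tau)$, and there $|f_i'|\le|f_i'|_{\sup}$. We write $G\triangleq\sum_{i\in[d]}|f_i'|_{\sup}$.

#### 3.1.3 Distributional parameters

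The boundary in direction $i$ and the modulus of continuity of $f_i'$ are
$$\partial_{t,i}(\mathcal X)\triangleq\{x:\{x+te_i,x-te_i\}\not\subset\mathcal X\},\qquad \epsilon_{t,i}\triangleq\sup_{x\in\mathcal X,\,|s|\le t}|f_i'(x)-f_i'(x+se_i)|.$$

### 3.2 Main theorem

**Theorem 1** *There are constants $C=C(\mu,K)$ and $N=N(\mu)$ with the following property. Suppose $t+h\le\tau$ and $n\ge N$, and set*
$$A(n)\triangleq C\left(\sigma_Y^2\,\ell+C_Y^2(\delta/2n)\,\frac{\ell^2}{L^2}\right).$$
*Then, with probability at least $1-2\delta$, every $i\in[d]$ satisfies*
$$\Big|\nabla_{n,i}-\|f_i'\|_{1,\mu}\Big|\le\frac1t\left(\sqrt{\frac{A(n)}{nh^d}}+hG\right)+|f_i'|_{\sup}\left(2\sqrt{\frac{\ell}{n}}+\mu(\partial_{t,i}(\mathcal X))\right)+\epsilon_{t,i}. \tag{2}$$

For fixed $\delta$ and noise with exponentially decreasing tails, $C_Y(\delta/2n)=O(L)$, so $A(n)$ is bounded in $n$.

### 3.3 Proof of Theorem 1

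Set
$$c\triangleq C_Y(\delta/2n),\qquad C_0\triangleq\frac4{\kappa C_\mu\gamma^d},\qquad W\triangleq\frac{C_0}{nh^d},\qquad N\triangleq\max\left\{5d,\ e^{20d2^d/C_\mu}\right\}.$$
For an accepted query $y$, let $\xi(y)\triangleq\sum_jw_j(y)\eta_j$, where $\eta_j=Y_j-f(X_j)$. For any other query, let $\xi(y)\triangleq0$. The average noise in direction $i$ is
$$Z_i\triangleq\frac1{2n}\sum_{k=1}^n\Big(|\xi(X_k+te_i)|+|\xi(X_k-te_i)|\Big).$$

We begin with a deterministic bound. Let $y$ be accepted. If $w_j(y)>0$, the segment from $X_j$ to $y$ lies in $B(X_j,h)\subset\mathcal X+B(0,\tau)$, so $|f(X_j)-f(y)|\le hG$. Hence $|f_{n,h}(y)-f(y)|\le|\xi(y)|+hG$. Also, by the mean value theorem, $(f(x+te_i)-f(x-te_i))/2t$ is within $\epsilon_{t,i}$ of $f_i'(x)$ for $x\in\mathcal X$. Averaging these estimates over the sample gives
$$\Big|\nabla_{n,i}-\mathbb E_n\big[|f_i'(X)|\,\mathbf 1\{A_{n,i}(X)\}\big]\Big|\le\frac{Z_i+hG}{t}+\epsilon_{t,i}. \tag{3}$$

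We must control the indicator and $Z_i$. The first lemma involves only the inputs.

**Lemma 2 (Queries)** *With probability at least $1-\delta/4$:*

*(a) every query lying in $\mathcal X$ is accepted;*

*(b) every accepted query $y$ has $\max_jw_j(y)\le W$.*

**Proof** Let $B$ be a ball of radius $h/2$ or $(\frac12+\gamma)h$ centered at a query $X_k\pm te_i$. Given $X_k$, the ball is fixed and the other inputs are i.i.d. Since $n\ge5$,
$$\mathbb E\big[e^{-n\mu_n(B)}\mid X_k\big]\le\big(1-(1-e^{-1})\mu(B)\big)^{n-1}\le e^{-n\mu(B)/2}.$$
By Markov's inequality, the bound
$$\mu(B)\le2\mu_n(B)+2\alpha_n \tag{4}$$
fails with probability at most $e^{-n\alpha_n}=(2n)^{-2d}\delta/4$. There are at most $4dn\le(2n)^{2d}$ such balls, so (4) holds for all of them with probability at least $1-\delta/4$.

(a) Let $y\in\mathcal X$ be a query and $B=B(y,h/2)$. The choice of $N$ gives
$$n\mu(B)\ge C_\mu2^{-d}L^2\ge20dL\ge4n\alpha_n.$$
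Thus (4) yields $\mu_n(B)\ge\alpha_n$.

(b) Let $y$ be accepted and $B=B(y,(\frac12+\gamma)h)$. Some $X_j$ lies within $h/2$ of $y$, so $B\supset B(X_j,\gamma h)$. Since $\mu_n(B)\ge\alpha_n$, (4) gives
$$C_\mu(\gamma h)^d\le\mu(B)\le4\mu_n(B).$$
By (1), the denominator of each weight is at least $\kappa n\mu_n(B)\ge1/W$. The numerator is at most $1$. ∎

The second lemma involves only the noise.

**Lemma 3 (Average noise)** *Condition on inputs satisfying Lemma 2(b). With probability at least $1-3\delta/2$, every $i\in[d]$ satisfies*
$$Z_i\le3\sigma_Y\sqrt{W\ell}+cW\ell.$$

**Proof** We may assume $\sigma_Y>0$. In the definitions of $\xi$ and $Z_i$, replace each $\eta_j$ by $\zeta_j\triangleq\eta_j\mathbf 1\{|\eta_j|\le c\}$. This changes nothing outside an event of probability at most $\delta/2$. The $\zeta_j$ are independent, $\mathbb E\zeta_j^2\le\sigma_Y^2$, and by Cauchy–Schwarz
$$|\mathbb E\zeta_j|=\big|\mathbb E\,\eta_j\mathbf 1\{|\eta_j|>c\}\big|\le\sigma_Y\sqrt{\delta/2n}\le b\triangleq\sigma_Y\sqrt{W\ell}.$$
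The last inequality uses $W\ge1/n$ and $\ell\ge1/2$.

Define $\lambda$ by $1/\lambda=\sigma_Y\sqrt{W/\ell}+cW$. At an accepted query we have $|\lambda w_j\zeta_j|\le1$, $\sum_jw_j=1$ and $\sum_jw_j^2\le W$. Since $e^u\le1+u+u^2$ for $|u|\le1$,
$$\mathbb Ee^{\pm\lambda\xi(y)}\le\prod_j\big(1+\lambda w_jb+\lambda^2w_j^2\sigma_Y^2\big)\le e^{\lambda b+\lambda^2\sigma_Y^2W}\le e^{2\lambda b}.$$
Hence $\mathbb Ee^{\lambda|\xi(y)|}\le2e^{2\lambda b}$ at every query. As $Z_i$ is an average of variables $|\xi(y)|$, convexity gives
$$\mathbb Ee^{\lambda Z_i}\le2e^{2\lambda b}.$$
By Markov's inequality, $Z_i$ exceeds $2b+\ell/\lambda=3b+cW\ell$ with probability at most $2e^{-\ell}=\delta/d$. Sum over $i$. ∎

We can now finish. Take $C\triangleq9C_0+C_0^2$. Since $nh^d\ge L^2$, Lemma 3 and Cauchy–Schwarz give
$$Z_i\le\frac{3\sqrt{C_0}\,\sigma_Y\sqrt\ell+C_0\,c\,\ell/L}{\sqrt{nh^d}}\le\sqrt{\frac{A(n)}{nh^d}}. \tag{5}$$

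By Lemma 2(a), the empirical mean in (3) lies between two means of i.i.d. variables:
$$\mathbb E_n\big[|f_i'(X)|\,\mathbf 1\{X\notin\partial_{t,i}(\mathcal X)\}\big]\le\mathbb E_n\big[|f_i'(X)|\,\mathbf 1\{A_{n,i}(X)\}\big]\le\mathbb E_n|f_i'(X)|. \tag{6}$$
The right side has expectation $\|f_i'\|_{1,\mu}$. The left side has expectation at least $\|f_i'\|_{1,\mu}-|f_i'|_{\sup}\,\mu(\partial_{t,i}(\mathcal X))$.

Hoeffding's (1963) inequality says that a mean of $n$ independent $[0,M]$-valued variables deviates from its expectation by more than $Mu$, in a given direction, with probability at most $e^{-2nu^2}$. Apply it with $M=|f_i'|_{\sup}$ and $u=2\sqrt{\ell/n}$ to the lower tail of the left side and the upper tail of the right side. Over all $i$, the failure probability is at most $2de^{-8\ell}\le\delta/4$.

Combining (3), (5) and (6) gives (2). The total failure probability is at most $\delta/4+3\delta/2+\delta/4=2\delta$. ∎

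## 4. Discussion

### 4.1 Relation to the printed statement

Theorem 11 of KBSK is (2) with the boundary term doubled and with $A(n)$ replaced by the first of the following quantities:
$$A_{\rm print}\triangleq C'd\,c^2\sigma_Y^2/L,\qquad A_{\rm corr}\triangleq C'd\,c^2\sigma_Y^2L.$$
Here $c=C_Y(\delta/2n)$ and $C'=C'(\mu,K)$. The second quantity is the one in their variance bound (Lemma 16). The division by $L^2$ appears without derivation in their Lemma 17.

**The corrected bound follows from Theorem 1.** For $n\ge N$ we have $\ell\le L$ and $L\ge1$, so $A(n)\le C(\sigma_Y^2L+c^2)$. With the upper bounds $c$ and $\sigma_Y$ normalized to be at least $1$, this is at most $A_{\rm corr}$ for $C'=2C$. The same holds for any $\sigma_Y$ if $C_Y\ge1$ is measured in units of $\sigma_Y$, which is the scaling used in the proof of their Lemma 16.

**The printed bound follows when the noise quantile is large.** If $c^2\ge\ell L$ and $\sigma_Y^2L\ge\ell^2$, then $A(n)\le A_{\rm print}$ for $C'=2C$. Standard Laplace noise meets both conditions once $2L\ge\ell^2$. More generally, for fixed $\delta$ and a fixed noise law, $A(n)=O(1+c^2/L^2)$. Thus Theorem 1 gives the printed rate in $n$ whenever $A_{\rm print}$ stays bounded away from zero.

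**The corrections are needed.** One family of examples, verified in Appendix A, accounts for all three.

**Proposition 4** *Let $\mu$ be uniform on $B(0,1/2)\subset\mathbb R^d$, and let $f\equiv0$, $t=1/4$, $h=1/8$. Let $\eta$ be symmetric and independent of $X$, with $0<\mathbb E\eta^2<\infty$. Put $p\triangleq(\mathbb E|\eta|)^2/(24\,\mathbb E\eta^2)$ and fix $\delta$. There is $a>0$ such that, for all large $n$, each of the following holds with probability at least $p$:*

*(i) $\nabla_{n,1}\ge a\,\mathbb E|\eta|\,n^{-1/2}$, if $K$ satisfies (1);*

*(ii) $\nabla_{n,1}\ge a\,\mathbb E|\eta|\,n^{-3/10}$, if $d=7$ and $K=\mathbf 1_{[0,1/2]}$.*

Take $2\delta<p$. In this example the right side of (2) is a constant times $\sqrt{A(n)/n}$. By (i), any valid choice of $A(n)$ stays bounded away from zero. For noise uniform on $\{\pm1\}$, however, $A_{\rm print}\to0$.

Next, fix a large $n$ and multiply this noise by $s\to0$. The estimator scales as $s$ while $\sqrt{A_{\rm corr}}$ scales as $s^2$, so the product $c^2\sigma_Y^2$ needs a normalization.

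Finally, the kernel in (ii) is positive on $[0,1/2]$, yet the error is of larger order than $\sqrt{\ln n/n}$. So even the bound with $A_{\rm corr}$ fails if (1) is dropped. The cause is queries outside $\mathcal X$, at which the proof of Lemma 16 of KBSK applies a mass bound assumed only on $\mathcal X$. Our Lemma 2(b) applies that bound at a nearby sample point instead.

### 4.2 Final Remarks

If only consistency is wanted, Lemma 3 can be replaced by one line. Given inputs satisfying Lemma 2(b), convexity gives $\mathbb EZ_i^2\le\sigma_Y^2W$. By Markov's inequality, (2) therefore also holds with $A(n)=C_0d\sigma_Y^2/\delta$. For fixed $\delta$, the noise term then vanishes as soon as $nh^dt^2\to\infty$, for any noise of bounded variance.

## Appendix A. Lower bounds

**Proof** [Proposition 4] Condition on the inputs, and write
$$\nabla_{n,1}=\frac1{2tn}\sum_k\Big|\sum_jv_{kj}\eta_j\Big|,\qquad v_{kj}\triangleq\big(w_j(X_k+te_1)-w_j(X_k-te_1)\big)\mathbf 1\{A_{n,1}(X_k)\}.$$
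Let $S\triangleq\frac1{2tn}\sum_k\|v_k\|$.

A linear combination $R$ of independent uniform signs has $\mathbb ER^4\le3(\mathbb ER^2)^2$, so Hölder's inequality gives $\mathbb E|R|\ge\sqrt{\mathbb ER^2/3}$. Write each $\eta_j$ as an independent sign times $|\eta_j|$, and apply Jensen's inequality to the magnitudes. This gives $\mathbb E\nabla_{n,1}\ge S\,\mathbb E|\eta|/\sqrt3$. Minkowski's inequality gives $\mathbb E\nabla_{n,1}^2\le S^2\,\mathbb E\eta^2$.

The Paley–Zygmund inequality states that $\mathbb P(V\ge\mathbb EV/2)\ge(\mathbb EV)^2/(4\mathbb EV^2)$ for $V\ge0$. Hence $\nabla_{n,1}\ge S\,\mathbb E|\eta|/4$ with conditional probability at least $2p$. It now suffices to bound $S$ from below with probability at least $1/2$.

Let $m_k$ be the number of nonzero weights at $X_k+te_1$. Since $t>h$, the two weight vectors in $v_k$ have disjoint supports. So $\|v_k\|\ge m_k^{-1/2}$ whenever $A_{n,1}(X_k)$ holds.

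(i) On the event of Lemma 2(a), which has probability at least $3/4$, $A_{n,1}(X_k)$ holds for every $X_k\in B(0,1/4)$. The fraction of such points tends to $2^{-d}$, and $m_k\le n$. Thus $S=\Omega(n^{-1/2})$ with probability at least $1/2$.

(ii) Let $r=n^{-1/5}$ and
$$D\triangleq\left\{x\in B\big(\tfrac5{16}e_1,\tfrac18\big):\ r\le\tfrac9{16}-\|x+te_1\|\le2r\right\}.$$
This is a piece of a spherical shell inside $\mathcal X$, and $\mu(D)=\Theta(r)$. For $x\in D$, the point $x-te_1$ lies in $\mathcal X$. The ball $B(x+te_1,1/16)$ meets $\mathcal X$ in a lens of thickness $\Theta(r)$ and radius $\Theta(\sqrt r)$. In dimension $7$, this lens has mass $\Theta(r^4)$.

Given $X_k\in D$, the count $m_k$ is therefore binomial with mean $\Theta(n^{1/5})$. By Chernoff's bound and a union bound, with probability tending to $1$, there are $\Theta(nr)$ sample points in $D$ and all of them have $m_k=\Theta(n^{1/5})$.

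Since $n\alpha_n=O(\ln n)$, their queries $X_k+te_1$ are accepted. Their queries $X_k-te_1$ are accepted on the event of Lemma 2(a), which does not involve the kernel. Hence $S=\Omega(r\,n^{-1/10})=\Omega(n^{-3/10})$ with probability at least $1/2$. ∎
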